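\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\calH}{\mathcal H}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title[Heat exchanger networks far from equilibrium]{Exergy-optimal control of heat exchanger networks far from equilibrium: uniqueness, monotonicity and additive storage functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study minimal exergy supply for networks of heat-exchanging compartments, a class of irreversible port-Hamiltonian systems, with an equilibrium initial state and a free terminal state. The horizon, the connected graph and the temperature-dependent heat capacities are arbitrary. The inputs are thermostat temperatures, if all walls share one heat transfer law, or box-constrained entropy flows into some but not all compartments, if this law is Fourier's. We prove that the optimal control is unique, that all temperatures move strictly monotonically, and that optimality is certified by a sum of convex functions of the individual energies. For thermostats, clipping a control and sorting it in time never increases its cost. This fails in some network as soon as two $C^2$ laws with non-proportional derivatives are allowed. For entropy flow control with constant heat capacities and a fixed admissible mean speed, we obtain an explicit turnpike away from the thermodynamic equilibria.
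\end{abstract}

\maketitle

\section{Introduction}

Irreversible port-Hamiltonian systems \cite{RMS13} build the first and second laws of thermodynamics into a control system. Maschke, Philipp, Schaller, Worthmann and Faulwasser \cite{MPSWF22} posed the problem of steering such systems with minimal supply of energy, entropy or exergy. Under boundedness and reachability assumptions, they showed that optimal trajectories stay near the thermodynamic equilibria for most of a long horizon. The analysis was extended in \cite{PSWFM24}, with networks of heat exchangers as a leading example, and long-run conversion efficiencies are studied in \cite{PWSF26}. These results do not identify the optimal process on a given horizon. Already the two-compartment simulations in \cite{MPSWF22} show more structure: the state travels beside the equilibria at nearly constant speed.

The same question is basic to finite-time thermodynamics, which seeks potentials that bound the work available in a given time \cite{SAB77,ARB83}. Optimal protocols are known for a single body of uniform temperature \cite{AG92}, in the limit of slow driving \cite{SB83,SC12,BDGJL15}, and in settings where the whole force field or all reaction rates are controlled \cite{AMM11,KRH26}. Much less is known for few inputs at finite speed. For Brownian systems in this regime, Zhong and DeWeese \cite{ZD22} solve the necessary conditions numerically, leave uniqueness open, and find non-monotone protocols.

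This paper treats that regime for heat exchanger networks. We minimize the exergy supply from an equilibrium with free terminal state. Equivalently, we minimize the entropy produced in passing from one equilibrium to another, the final relaxation included. The network is connected, its heat capacities are arbitrary positive continuous functions of temperature, and all walls obey the same transfer law. We cover both inputs described in \cite{MPSWF22}: thermostats and, for Fourier's law, bounded entropy flows into some but not all compartments. Our results are as follows.
\begin{itemize}
\item On every horizon the optimal control is unique and all temperatures are strictly monotone. An additive convex storage function certifies optimality, so the optimal value is that of a linear program in $n$ functions of one variable (Theorem~\ref{thm:main}).
\item Clipping any thermostat control and sorting it in time does not increase its cost (Theorem~\ref{thm:sort}). Among $C^2$ transfer laws, a common law is also necessary for this to hold in all networks (Theorem~\ref{thm:sharp}).
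\item For entropy flow control with constant heat capacities, transitions at a fixed admissible mean speed have an explicit velocity turnpike at positive distance from the equilibria (Theorem~\ref{thm:turnpike}).
\end{itemize}

The method is a verification argument in the sense of Willems and Krotov \cite{W72,K96}. We build the storage function from a single monotone solution of the state and adjoint equations, which each compartment reads on its own clock. The inequality comparing different clocks is of the type behind Lorentz's rearrangement inequality \cite{L53} and its dual form in optimal transport \cite{C03}. For translation-invariant nonlocal energies, monotone rearrangement was used in \cite{AB98}, and monotone solutions were shown to be minimizers by calibration in \cite{CEF23}. The new point here is that this mechanism applies to the Pontryagin function of an underactuated nonlinear network.

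\medskip
\noindent\textbf{Notation.} We write $\one=(1,\dots,1)^\top$ and $e_i$ for the unit vectors. Partial derivatives are indicated by subscripts. Scalar functions, inequalities and monotonicity apply to vectors componentwise. Controls that agree almost everywhere are identified.

\section{Irreversible port-Hamiltonian networks}

\begin{defn}\label{def:net}
A \emph{heat exchanger network} with $n$ compartments consists of
\begin{itemize}
\item[(i)] continuous \emph{heat capacities} $c_i:(0,\infty)\to(0,\infty)$,
\item[(ii)] \emph{conductances} $\lambda_{ij}=\lambda_{ji}\ge0$, $\lambda_{ii}=0$, whose graph is connected,
\item[(iii)] a \emph{transfer law} $\Phi\in C^1((0,\infty))$ with $\Phi'>0$.
\end{itemize}
With $(Lz)_i:=\sum_j\lambda_{ij}(z_j-z_i)$ and heat inputs $q_i$, the temperatures obey
\begin{equation}\label{eq:net}
c_i(T_i)\dot T_i=(L\Phi(T))_i+q_i(T,u),\qquad i=1,\dots,n.
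\end{equation}
\end{defn}

Fourier's law is $\Phi(T)=T$, and radiation is $\Phi(T)=T^4$. The entropies $x_i$ and energies $H_i$ are given by $T_i\dd x_i=\mathrm dH_i=c_i(T_i)\dd T_i$. Put $H=\sum_iH_i(x_i)$, $S=\sum_ix_i$ and $J_{ij}=e_je_i^\top-e_ie_j^\top$. Then $\{S,H\}_{J_{ij}}:=S_x^\top J_{ij}H_x=T_i-T_j$, and the drift of $x$ takes the irreversible port-Hamiltonian form
\[
\sum_{i<j}\gamma_{ij}\{S,H\}_{J_{ij}}J_{ij}H_x,\qquad
\gamma_{ij}=\frac{\lambda_{ij}}{T_iT_j}\,\frac{\Phi(T_i)-\Phi(T_j)}{T_i-T_j}.
\]
The set of thermodynamic equilibria is $\calT=\{x:T_1=\dots=T_n\}$.

\subsection{Inputs}
We consider two cases. In both, $s$ is the entropy flow drawn from the sources.

\smallskip
\noindent\textbf{(Th) Thermostats.} The controls are temperatures, $u\in\U=(0,\infty)^m$. Thermostat $b$ touches compartment $i$ with conductance $\mu_{ib}\ge0$, where $\sum_i\mu_{ib}>0$, and
\[
q_i=\sum_b\mu_{ib}\big(\Phi(u_b)-\Phi(T_i)\big),\qquad
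s=\sum_{i,b}\mu_{ib}\frac{\Phi(u_b)-\Phi(T_i)}{u_b}.
\]

\noindent\textbf{(En) Entropy flows.} Here $\Phi(T)=T$, and the compartments are split into nonempty sets $B$ (actuated) and $N$ (not actuated). We take $\U=\prod_i\U_i$, where $\U_i$ is a compact interval with $0$ in its interior for $i\in B$ and $\U_i=\{0\}$ for $i\in N$, and
\[
q_i=T_iu_i,\qquad s=\sum_iu_i.
\]

A control is \emph{admissible} if it is measurable, takes values in a compact subset of $\U$, and the solution of \eqref{eq:net} exists on the whole horizon. In case (Th) the last condition is automatic by the maximum principle. In the coordinates $H_i$ the right-hand side of \eqref{eq:net} is $C^1$, so solutions are unique.

\subsection{The optimal control problem}
Fix a horizon $t_f>0$, an initial temperature $T^0$ and an ambient temperature $T^1\ne T^0$. We minimize the exergy supply, divided by $T^1$, over the admissible controls:
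\begin{equation}\label{eq:ocp}\tag{OCP}
\min_u\ \calJ(u):=\int_0^{t_f}\Big(\frac1{T^1}\sum_iq_i-s\Big)\dd t
\quad\text{s.t. \eqref{eq:net}},\quad T(0)=T^0\one.
\end{equation}
In case (En) this is, up to a positive factor, the problem of \cite{MPSWF22} with both weights positive and no terminal constraint. The Pontryagin function is
\[
\calH(T,p,u):=\sum_ip_i\big[(L\Phi(T))_i+q_i(T,u)\big]-s(T,u).
\]
The integrand of $\calJ$ equals $\calH(T,\one/T^1,u)$, and $\sigma:=\calH(T,1/T,u)\ge0$ is the rate of entropy production in all walls. Hence
\begin{equation}\label{eq:balance}
\calJ(u)+A(T^0\one)=\int_0^{t_f}\sigma\dd t+A(T(t_f)),
\end{equation}
where
\[
A(T):=\sum_i\int_{T_i}^{T^1}\Big(\frac1\tau-\frac1{T^1}\Big)c_i(\tau)\dd\tau .
\]
The number $A(T)$ is the entropy produced when the network relaxes from $T$ to $T^1\one$ in contact with the environment. Thus \eqref{eq:ocp} minimizes the total entropy production of the transition from $T^0\one$ to $T^1\one$.

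\section{Dissipativity with respect to the optimal path}

The bound $\calJ\ge-A(T^0\one)$ in \eqref{eq:balance} does not see the horizon. We sharpen it by giving each compartment its own substitute for $1/T_i$.

\begin{defn}\label{def:cert}
Let $P_i:(0,\infty)\to\R$ be nonincreasing with $P_i(T^1)=1/T^1$. Write $P(T)=(P_i(T_i))_i$ and
\[
V_P(T):=\sum_i\int_{T_i}^{T^1}\Big(P_i(\tau)-\frac1{T^1}\Big)c_i(\tau)\dd\tau .
\]
For $h\in\R$, we call $(P,h)$ a \emph{certificate} if
\begin{equation}\label{eq:D}
D(T,u):=h+\calH(T,P(T),u)\ge0\quad\text{on }(0,\infty)^n\times\U .
\end{equation}
\end{defn}

The $i$-th summand of $V_P$ is a nonnegative convex function of the energy $H_i$. Whether or not \eqref{eq:D} holds, the substitution rule gives
\begin{equation}\label{eq:id}
\calJ(u)=V_P(T(t_f))-V_P(T^0\one)+\int_0^{t_f}\calH(T,P(T),u)\dd t
\end{equation}
for every admissible control. Every certificate therefore yields
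\begin{equation}\label{eq:weak}
\calJ(u)\ge-V_P(T^0\one)-ht_f .
\end{equation}

To treat heating and cooling at once, let $\varsigma=\operatorname{sign}(T^1-T^0)$. We use the state $\theta_i=\varsigma\Phi(T_i)$ and replace $p$ by $\varsigma p$. As control we use $w=\varsigma\Phi(u)$ in case (Th) and $w=u$ in case (En). On the open interval $\Theta=\varsigma\Phi((0,\infty))$ define
\[
\beta(\varsigma\Phi(\tau))=\varsigma/\tau,\qquad k_i(\varsigma\Phi(\tau))=c_i(\tau)/\Phi'(\tau).
\]
Then $\beta'<0$ and $k_i>0$. The numbers $\theta^l=\varsigma\Phi(T^l)$ and $p^l=\beta(\theta^l)$, $l=0,1$, satisfy $\theta^0<\theta^1$ and $p^0>p^1$. In these variables
\[
\calH(\theta,p,w)=p^\top L\theta+
\begin{cases}
\sum_{i,b}\mu_{ib}\big(p_i-\beta(w_b)\big)(w_b-\theta_i)&\text{in case (Th)},\\[2pt]
\sum_iw_i(p_i\theta_i-1)&\text{in case (En)},
\end{cases}
\]
and the state and adjoint equations read
\begin{equation}\label{eq:ham}
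k_i(\theta_i)\dot\theta_i=\calH_{p_i},\quad\theta_i(0)=\theta^0,\qquad
k_i(\theta_i)\dot p_i=-\calH_{\theta_i},\quad p_i(t_f)=p^1 .
\end{equation}

\begin{defn}
A solution $(\theta,p,w)$ of \eqref{eq:ham} is a \emph{monotone process} if each $\theta_i$ is nondecreasing with values in $[\theta^0,\theta^1]$, each $p_i$ is nonincreasing with values in $[p^1,p^0]$, and, in case (Th), each $w_b$ is nondecreasing with values in $[\theta^0,\theta^1]$. It is a \emph{monotone extremal} if in addition $w(t)$ minimizes $\calH(\theta(t),p(t),\cdot)$ for a.e.\ $t$.
\end{defn}

\begin{lem}\label{lem:pos}
Let $M$ be an irreducible matrix with nonnegative off-diagonal entries, let $K(t)$ be a continuous positive diagonal matrix, and let $f:[0,t_f]\to[0,\infty)^n$ be nondecreasing. Then the solution of $K\dot y=My+f$, $y(0)=0$, is nondecreasing. If $f(t)\neq0$ for all $t>0$, then each $\dot y_i$ is bounded away from zero on compact subsets of $(0,t_f]$.
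\end{lem}

\begin{proof}
Take $f$ right-continuous and zero for negative times. The function $z=My+f$ satisfies $\mathrm dz=MK^{-1}z\dd t+\mathrm df$. Hence $z(t)=\int_{[0,t]}X(t,\rho)\dd f(\rho)$, where $X$ is the transition matrix of $MK^{-1}$. All entries of $X(t,\rho)$ are positive for $t>\rho$. Both claims follow from $\dot y=K^{-1}z$.
\end{proof}

In case (Th), \emph{every} nondecreasing control $w$ with values in $[\theta^0,\theta^1]^m$ generates a monotone process. Indeed, Lemma~\ref{lem:pos} applies with $M=L-\diag(\sum_b\mu_{ib})$ to
\begin{equation}\label{eq:apply}
\begin{aligned}
y(t)&=\theta(t)-\theta^0\one,& f_i(t)&=\textstyle\sum_b\mu_{ib}\big(w_b(t)-\theta^0\big),\\
y(t)&=p(t_f-t)-p^1\one,& f_i(t)&=\textstyle\sum_b\mu_{ib}\big(\beta(w_b(t_f-t))-p^1\big).
\end{aligned}
\end{equation}
Moreover, $\theta^1\one-\theta(t)$ and $p^0\one-p(t_f-t)$ solve equations of the same form with positive initial values and nonnegative forcing. Hence
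\begin{equation}\label{eq:inside}
\theta_i<\theta^1\quad\text{and}\quad p_i<p^0\quad\text{on }[0,t_f].
\end{equation}

We now associate functions $P_i$ with a monotone process, in either case. First we extend the process beyond $[0,t_f]$. The prescriptions for $w$ concern case (Th).
\begin{itemize}
\item On $[-1,0)$, let $\theta_i=w_b=\theta^0$, and let $p_i$ run affinely from $p^0$ to $p_i(0)$.
\item On $(t_f,t_f+1]$, let $p_i=p^1$ and $w_b=\theta^1$, and let $\theta_i$ run affinely from $\theta_i(t_f)$ to $\theta^1$.
\item Outside $[-1,t_f+1]$, continue all $\theta_i$ and $w_b$ with slope one as long as they stay in $\Theta$, and let $p_i=\beta(\theta_i)$.
\end{itemize}
The functions $\theta_i,p_i$ are now monotone and locally Lipschitz on an open interval $I$, and $\theta_i(I)=\Theta$. The \emph{clock} $r_i(\tau)$ of compartment $i$ at temperature $\tau$ is the largest $\rho\in I$ with $\theta_i(\rho)=\varsigma\Phi(\tau)$. We set
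\begin{equation}\label{eq:P}
P_i(\tau):=\varsigma\,p_i(r_i(\tau)).
\end{equation}
Then $P_i$ is nonincreasing, and it equals $1/T^1$ between $T_i(t_f)$ and $T^1$. Also $P_i(T_i(t))=\varsigma p_i(t)$ whenever $\dot\theta_i(t)>0$. Since $\calH$ is affine in $p$, the cost of the process itself is
\begin{equation}\label{eq:own}
\begin{aligned}
\calJ&=\int_0^{t_f}\Big(\calH(\theta,p,w)-\sum_i(p_i-p^1)k_i(\theta_i)\dot\theta_i\Big)\dd t\\
&=\int_0^{t_f}\calH(\theta,p,w)\dd t-V_P(T^0\one).
\end{aligned}
\end{equation}

For $r\in I^n$ write $\theta[r]=(\theta_i(r_i))_i$ and $p[r]=(p_i(r_i))_i$. If $r$ is the vector of clocks of a state $T$, then $(\theta[r],p[r])$ is $(T,P(T))$ in the new variables. The disagreement of the clocks is measured by
\[
R(r):=\sum_{i,j}\lambda_{ij}R_{ij}(r),\qquad
R_{ij}(r):=\int_{r_i}^{r_j}\big(p_i(r_i)-p_i(\rho)\big)\dot\theta_j(\rho)\dd\rho .
\]
By monotonicity, $R_{ij}\ge0$ for either order of $r_i$ and $r_j$. The next lemma is the key step.

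\begin{lem}\label{lem:key}
Let $(\theta,p,w)$ be a monotone process.
\begin{enumerate}
\item[(a)] In case \textup{(Th)} there are continuous functions $\psi_b:\Theta\to\R$, constant below $\theta^0$ and constant above $\theta^1$, such that
\[
\calH(\theta[r],p[r],\omega)\ge R(r)+\sum_b\psi_b(\omega_b).
\]
\item[(b)] In both cases, if the process is a monotone extremal, there is $h\in\R$ such that
\[
\calH(\theta[r],p[r],\omega)\ge R(r)-h .
\]
\end{enumerate}
The inequalities hold for all $r\in I^n$ and all control values $\omega$. They are equalities at $r=t\one$, $\omega=w(t)$ for a.e.\ $t\in[0,t_f]$.
\end{lem}

\begin{proof}
The fundamental theorem of calculus gives
\[
p_i(r_i)\theta_j(r_j)=p_i(0)\theta^0+\int_0^{r_i}\dot p_i\theta_j\dd\rho+\int_0^{r_j}p_i\dot\theta_j\dd\rho+R_{ij}(r).
\]
Subtract the same identity for $j=i$, multiply by $\lambda_{ij}$ and sum. By the symmetry of $\lambda_{ij}$,
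\begin{equation}\label{eq:split}
p[r]^\top L\theta[r]=R(r)+\sum_i\int_0^{r_i}\big(\dot p_i(L\theta)_i+\dot\theta_i(Lp)_i\big)\dd\rho .
\end{equation}
Along the extended process put $d_i:=\dot p_i\calH_{p_i}+\dot\theta_i\calH_{\theta_i}$. By \eqref{eq:ham}, $d_i=0$ a.e.\ on $[0,t_f]$.

\smallskip
\emph{Case \textup{(Th)}.} For $\xi\in\Theta$ let $g_i(\rho,\xi)=(p_i(\rho)-\beta(\xi))(\xi-\theta_i(\rho))$, so that
\[
\partial_\rho g_i(\rho,\xi)=\dot p_i(\xi-\theta_i)+\dot\theta_i(\beta(\xi)-p_i).
\]
On each piece of the extension, both $(\partial_\rho g_i)(\rho,w_b(\rho))$ and the integrand in \eqref{eq:split} vanish. Thus $d_i=0$ a.e.\ on all of $I$, and \eqref{eq:split} becomes
\begin{equation}\label{eq:chi}
\calH(\theta[r],p[r],\omega)=R(r)+\sum_{i,b}\mu_{ib}\chi_{ib}(r_i,\omega_b),
\end{equation}
where $\chi_{ib}(\rho,\xi):=g_i(\rho,\xi)-\int_0^\rho(\partial_\rho g_i)(t,w_b(t))\dd t$. Outside a null set of $\rho$ that does not depend on $\xi$,
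\begin{equation}\label{eq:dchi}
\partial_\rho\chi_{ib}(\rho,\xi)=\dot p_i(\rho)\big(\xi-w_b(\rho)\big)+\dot\theta_i(\rho)\big(\beta(\xi)-\beta(w_b(\rho))\big).
\end{equation}
This is nonpositive where $w_b\le\xi$ and nonnegative where $w_b\ge\xi$. So $\chi_{ib}(\cdot,\xi)$ is minimal at every \emph{crossing time}, that is, at every $\rho$ with $w_b(\rho-)\le\xi\le w_b(\rho+)$. These times do not depend on $i$. Define
\[
\psi_b(\xi):=\sum_i\mu_{ib}\min_{\rho\in I}\chi_{ib}(\rho,\xi).
\]
The inequality in (a) and its equality case now follow from \eqref{eq:chi}.

For $\xi\in[\theta^0,\theta^1]$ there is a crossing time in $[0,t_f]$, so $\psi_b$ is continuous on $[\theta^0,\theta^1]$. For $\xi\ge\theta^1$ there is a crossing time $\rho\ge t_f+1$. At this time $g_i(\rho,\xi)=0$, and the integral in $\chi_{ib}$ equals its value at $t_f$. Hence $\psi_b$ is constant for $\xi\ge\theta^1$. In the same way, $\psi_b=0$ for $\xi\le\theta^0$. This proves (a).

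For (b), consider the Lipschitz function
\[
F_b(t):=\min_{\xi\in[\theta^0,\theta^1]}\sum_i\mu_{ib}\chi_{ib}(t,\xi),\qquad t\in[0,t_f].
\]
By extremality, the minimum is attained at $\xi=w_b(t)$ for a.e.\ $t$. For this fixed $\xi$, the sum touches $F_b$ from above at $t$, and its derivative there is zero by \eqref{eq:dchi}. So $\dot F_b=0$ a.e., and $F_b$ is constant. Evaluating at crossing times gives $\psi_b\ge F_b$, with equality at $w_b(t)$ for a.e.\ $t$. Thus (b) holds with
\begin{equation}\label{eq:hTh}
h=-\sum_bF_b(0)=-\sum_b\min_{\xi\in[\theta^0,\theta^1]}\sum_i\mu_{ib}\big(p_i(0)-\beta(\xi)\big)(\xi-\theta^0).
\end{equation}

\emph{Case \textup{(En)}.} Put $\zeta_i=p_i\theta_i$ and $\eta_i(\rho)=\min_{\xi\in\U_i}\xi(\zeta_i(\rho)-1)\le0$. Extend $w_i$ to $I$ by minimizers. The same touching argument gives $\dot\eta_i=w_i\dot\zeta_i$ a.e. Hence, by \eqref{eq:split},
\[
\calH(\theta[r],p[r],\omega)\ge p[r]^\top L\theta[r]+\sum_i\eta_i(r_i)=R(r)-h+\sum_i\int_0^{r_i}d_i\dd\rho,
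\]
where
\begin{equation}\label{eq:hEn}
h=-\sum_i\eta_i(0).
\end{equation}
Outside $[0,t_f]$ the integrand in \eqref{eq:split} vanishes, so $d_i=\dot\eta_i$ there. We have $\zeta_i=1$ outside $(-1,t_f+1)$, and $\zeta_i$ is affine on $[-1,0]$ and on $[t_f,t_f+1]$. Therefore $\eta_i$ is nonincreasing for $\rho\le0$ and nondecreasing for $\rho\ge t_f$. So $\int_0^{r_i}d_i\dd\rho\ge0$, with equality for $r_i\in[0,t_f]$. This proves (b).
\end{proof}

Part (a) does not require optimality, and it yields a rearrangement inequality. Given a thermostat control $u$, clip each component to the interval between $T^0$ and $T^1$. Then replace it by its nondecreasing rearrangement on $[0,t_f]$ if $T^0<T^1$, and by its nonincreasing rearrangement otherwise. Each thermostat is treated separately. Call the result $u^\sharp$.

\begin{thm}[Sorting]\label{thm:sort}
In case \textup{(Th)}, $\calJ(u^\sharp)\le\calJ(u)$ for every admissible control $u$.
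\end{thm}

\begin{proof}
Let $(\theta,p,w)$ be the monotone process generated by $u^\sharp$, let $P$ be given by \eqref{eq:P}, and put $\tilde w=\varsigma\Phi(u)$. By \eqref{eq:id}, $V_P\ge0$ and Lemma~\ref{lem:key}(a),
\[
\calJ(u)\ge-V_P(T^0\one)+\sum_b\int_0^{t_f}\psi_b(\tilde w_b(t))\dd t .
\]
Neither clipping nor rearranging changes these integrals, so we may replace $\tilde w$ by $w$. By the equality case of the lemma and \eqref{eq:own}, the right-hand side is $\calJ(u^\sharp)$.
\end{proof}

\begin{lem}\label{lem:ex}
There is a monotone extremal with $h>0$ for which all $\theta_i$ and $p_i$ are strictly monotone on $[0,t_f]$. Moreover, $\dot\theta_a$ is bounded away from zero on compact subsets of $(0,t_f]$, for every $a$ in case \textup{(Th)} and every $a\in N$ in case \textup{(En)}. In case \textup{(Th)}, each $w_b$ is strictly increasing on $(0,t_f)$ with values in $(\theta^0,\theta^1)$.
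\end{lem}

\begin{proof}
Case (En) is treated in Appendix~\ref{app:en}. In case (Th), Theorem~\ref{thm:sort} provides a minimizing sequence of nondecreasing controls $w$ with values in $[\theta^0,\theta^1]^m$. By Helly's theorem a subsequence converges pointwise, and $\calJ$ is continuous under such bounded convergence. The limit is optimal and generates a monotone process. Pontryagin's principle for a free terminal state \cite{LM67}, applied in the coordinates $H_i$, shows that this process is an extremal.

Let $\bar\theta$ and $\bar p$ be the averages of $\theta_i(t)$ and $p_i(t)$ with weights $\mu_{ib}$. For a.e.\ $t$, the value $w_b(t)$ minimizes $(\bar p-\beta(\xi))(\xi-\bar\theta)$ over $\xi\in\Theta$. It therefore lies strictly between $\bar\theta$ and $\beta^{-1}(\bar p)$, or equals both. By \eqref{eq:inside}, $\bar\theta\in[\theta^0,\theta^1)$ and $\beta^{-1}(\bar p)\in(\theta^0,\theta^1]$. Thus $w_b(t)\in(\theta^0,\theta^1)$, and the claims on $\theta$ and $p$ follow from Lemma~\ref{lem:pos} and \eqref{eq:apply}.

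The minimizer solves $\bar p-\beta(\xi)-\beta'(\xi)(\xi-\bar\theta)=0$. For fixed $\xi$ the left-hand side is strictly decreasing in $t$, so $w_b$ is constant on no interval. Finally, $h>0$ follows from \eqref{eq:hTh} and \eqref{eq:inside} by taking $\xi$ slightly above $\theta^0$.
\end{proof}

We come to the main result.

\begin{thm}\label{thm:main}
Consider a network as in Definition~\ref{def:net} with inputs \textup{(Th)} or \textup{(En)}. Let $T^0\neq T^1$ and $t_f>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:ocp} has exactly one optimal control $u^\star$.
\item[(ii)] Each optimal temperature $T_i^\star$ moves strictly monotonically from $T^0$ towards $T^1$ and does not pass $T^1$. In case \textup{(Th)}, each $u_b^\star$ is strictly monotone in the same direction and lies strictly between $T^0$ and $T^1$.
\item[(iii)] There is a certificate $(P,h)$ with $h>0$ such that
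\begin{equation}\label{eq:gap}
\calJ(u)-\calJ(u^\star)=V_P(T(t_f))+\int_0^{t_f}D(T,u)\dd t
\end{equation}
for all admissible $u$. With the minimum taken over all certificates,
\begin{equation}\label{eq:dual}
-\calJ(u^\star)=\min_{(P,h)}\Big\{ht_f+\sum_i\int_{T^0}^{T^1}\Big(P_i(\tau)-\frac1{T^1}\Big)c_i(\tau)\dd\tau\Big\}.
\end{equation}
\item[(iv)] The certificate in \eqref{eq:gap} can be chosen strict in the following sense. If $D(T,u)=0$ and some $T_i$ lies strictly between $T^0$ and $T_i^\star(t_f)$, then $T=T^\star(t)$ for some $t\in(0,t_f)$.
\end{enumerate}
\end{thm}

\begin{proof}
Take the extremal $(\theta,p,w)$ of Lemma~\ref{lem:ex}. Denote its control and state in the original variables by $u^\star$ and $T^\star$, and define $P$ by \eqref{eq:P}. By Lemma~\ref{lem:key}(b),
\begin{equation}\label{eq:DR}
D(T,u)\ge R\big(r_1(T_1),\dots,r_n(T_n)\big)\ge0,
\end{equation}
so $(P,h)$ is a certificate. The equality case and \eqref{eq:own} give $\calJ(u^\star)=-V_P(T^0\one)-ht_f$. Together with \eqref{eq:id} and \eqref{eq:weak}, this proves that $u^\star$ is optimal and that (iii) holds. Lemma~\ref{lem:ex} gives (ii) for this control.

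For (iv), note that $R=0$ by \eqref{eq:DR}. If $r_i\in(0,t_f)$ and $r_j\neq r_i$, then $R_{ij}>0$ by strict monotonicity. As the graph is connected, all clocks agree.

It remains to prove uniqueness. Let $\tilde w$ be an optimal control with state $\tilde\theta$. By \eqref{eq:gap}, $D=0$ a.e.\ along this solution, and $V_P$ vanishes at its terminal state. Since $p_i>p^1$ before time $t_f$, the latter forces $\tilde\theta(t_f)\ge\theta(t_f)$.

Fix an index $a$ as in Lemma~\ref{lem:ex}. Let $t_1$ be the first time at which $\tilde\theta_a=\theta_a(t_f)$, and let $t_0$ be the last time before $t_1$ at which $\tilde\theta_a=\theta^0$. On $(t_0,t_1)$, the clock $\rho(t):=\theta_a^{-1}(\tilde\theta_a(t))\in(0,t_f)$ is locally Lipschitz. Its limits at the endpoints are $0$ and $t_f$. By (iv) and continuity,
\[
\tilde\theta(t)=\theta(\rho(t)),\qquad t_0<t<t_1 .
\]

We claim that $\dot\rho\le1$ a.e. In case (En), the equation of compartment $a\in N$ contains no control. Hence $\dot{\tilde\theta}_a(t)=\dot\theta_a(\rho(t))$ and $\dot\rho=1$.

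In case (Th), $D=0$ and \eqref{eq:chi} imply, for a.e.\ $t$, that $\rho(t)$ minimizes $\chi_{ib}(\cdot,\tilde w_b(t))$ whenever $\mu_{ib}>0$. By \eqref{eq:dchi} and strict monotonicity, $\rho(t)$ is then a crossing time. Thus $\tilde w(t)=w(\rho(t))$, and hence $\dot\rho(t)=1$, unless $\rho(t)$ belongs to the countable set $Z$ of discontinuities of $w$. On $\rho^{-1}(Z)$ we have $\dot\rho=0$ a.e. This proves the claim.

It follows that $t_f\le t_1-t_0$. So $t_0=0$, $t_1=t_f$, $\rho(t)=t$ and $\tilde\theta=\theta$. In case (Th) the argument has also shown $\tilde w=w$. In case (En) the trajectory determines the control through \eqref{eq:net}.
\end{proof}

\begin{rem}[Relation to finite-time availability]
The number $W=-T^1\calJ(u^\star)$ is the largest work that reversible machines between the ports and the environment can extract in time $t_f$. It is a finite-time availability in the sense of \cite{ARB83}. Formula \eqref{eq:dual} expresses it by a linear program, and the certificate $P_i(\tau)=1/\tau$, $h=0$ gives the classical bound. The set of certificates does not depend on $t_f$ or on the heat capacities. Hence $W$ is a jointly concave and positively homogeneous function of $(t_f,c_1,\dots,c_n)$. For example, distributing given storage materials over the compartments so as to maximize $W$ is a concave maximization problem.
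\end{rem}

The common transfer law cannot be dispensed with. In the next statement each wall, internal or external, carries its own law, and \eqref{eq:net}, $q$ and $s$ are modified accordingly. The proof is in Appendix~\ref{app:sharp}.

\begin{thm}\label{thm:sharp}
Let $\Phi_1,\Phi_2\in C^2((0,\infty))$ have positive derivatives whose ratio is not constant. Then there are $T^0<T^1$, $t_f>0$, and a network of three compartments with constant heat capacities and two thermostats, each wall obeying $\Phi_1$ or $\Phi_2$, with the following property. Some control with values in $[T^0,T^1]^2$ is strictly cheaper than all nondecreasing controls with values in this square.
\end{thm}

\section{Set-point transitions at finite speed}

We specialize to the constitutive laws of the example in \cite{MPSWF22}, on an arbitrary connected graph: case (En) with constant heat capacities, $T_i=e^{x_i/c_i}$. Here an additive storage function can be written down explicitly, and it also applies to a prescribed terminal state.

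Let $c=(c_i)_i$ and $\mathsf C=\diag(c)$. A subscript $N$ denotes restriction of rows and columns to $N$. The matrix $-L_N$ is positive definite. Let $\nu>0$ be the smallest eigenvalue of $-\mathsf C_N^{-1}L_N$. For a \emph{speed} $v>-\nu$, define $\phi=\phi^v$ and $u^v$ by
\[
\begin{aligned}
\phi_i&=1,& u_i^v&=vc_i-(L\phi)_i&&(i\in B),\\
(L\phi)_i&=vc_i\phi_i,& u^v_i&=0&&(i\in N).
\end{aligned}
\]
The matrix $v\mathsf C_N-L_N$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Hence $\phi\ge0$. In fact $\phi>0$, since a zero entry would spread along the graph to $B$. Further, $\partial_v\phi_N=-(v\mathsf C_N-L_N)^{-1}\mathsf C_N\phi_N\le0$, so $u^v$ is nondecreasing in $v$, and $u^0=0$.

The constant control $u^v$ admits the solution $T(t)=e^{vt}\phi$. In entropy coordinates it moves with velocity $vc$ along the line
\[
\Gamma_v:=\big\{(c_i\ln\phi_i)_i+\rho\,c:\rho\in\R\big\},
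\]
which is parallel to $\calT$ and disjoint from it for $v\neq0$. Its rate of entropy production is
\[
\sigma_v:=\sum_i\frac{(L\phi)_i}{\phi_i}=v\sum_{i\in N}c_i(1-\phi_i)=v^2\,c_N^\top(v\mathsf C_N-L_N)^{-1}c_N .
\]

\begin{thm}\label{thm:turnpike}
Consider case \textup{(En)} with constant heat capacities. Fix $v>-\nu$, $v\ne0$, and let $T^1=T^0e^{vt_f}$. The constant $C_v$ below depends neither on $t_f$ nor on $T^0$.
\begin{enumerate}
\item[(a)] Every trajectory with $T(0)=T^0\one$ and $T(t_f)=T^1\one$ produces at least the entropy $t_f\sigma_v$.
\item[(b)] If $u^v\in\U$, the optimal trajectory of \eqref{eq:ocp} satisfies
\begin{equation}\label{eq:tp}
\int_0^{t_f}\dist^2\big(x(t),\Gamma_v\big)\dd t\le C_v .
\end{equation}
\item[(c)] Let $u^v_i\in\operatorname{int}\U_i$ for $i\in B$, and let the linear system $\mathsf C\dot T=LT+q$, $q_N=0$, be controllable. Then for all large $t_f$ the entropy production has a minimum over the admissible trajectories in \textup{(a)}. This minimum is at most $t_f\sigma_v+C_v$, and every minimizer satisfies \eqref{eq:tp}.
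\end{enumerate}
\end{thm}

\begin{proof}
We replace $1/T_i$ by $\phi_i^2/T_i$, as in the variational formula of Donsker and Varadhan \cite{DV75}. Expanding the squares gives
\[
\sum_i\phi_i^2\frac{(LT)_i}{T_i}+\sum_{i<j}\lambda_{ij}(\phi_i-\phi_j)^2
=\sum_{i<j}\lambda_{ij}\frac{(\phi_iT_j-\phi_jT_i)^2}{T_iT_j}=:D_v(T).
\]
We have $\sigma=\sum_i(LT)_i/T_i$, $\phi_i=1$ on $B$, and $\dot x_i=(LT)_i/T_i$ on $N$. Subtracting the value at $T=\phi$, we obtain along every trajectory
\begin{equation}\label{eq:sigma}
\sigma=\sigma_v+D_v(T)+\sum_{i\in N}(1-\phi_i^2)(\dot x_i-vc_i).
\end{equation}
With $\xi_i=x_i/c_i-\ln\phi_i$, connectedness yields a constant $\delta_v>0$ such that
\begin{equation}\label{eq:coercive}
D_v=4\sum_{i<j}\lambda_{ij}\phi_i\phi_j\sinh^2\frac{\xi_i-\xi_j}2\ge\delta_v\dist^2(x,\Gamma_v)\quad\text{on }\R^n .
\end{equation}

(a) The last sum in \eqref{eq:sigma} integrates to zero, so $\int\sigma\dd t=t_f\sigma_v+\int D_v\dd t$.

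(b) Put $z_i=T_i(t_f)/T^1$. By \eqref{eq:balance} and \eqref{eq:sigma}, $\calJ(u)$ differs from
\[
\int_0^{t_f}D_v\dd t+\sum_ic_i\big(z_i-\phi_i^2\ln z_i\big)
\]
by a term independent of $u$. The sum is bounded below. The irreducible matrix $\mathsf C^{-1}(L+\diag u^v)$ has the positive eigenvector $\phi$, so $v$ is its simple dominant eigenvalue. Under the control $u^v$, the vector $e^{-vt}T(t)/T^0$ therefore converges exponentially to a positive multiple of $\phi$. For this control the displayed expression is bounded uniformly in $t_f$. Optimality and \eqref{eq:coercive} give \eqref{eq:tp}.

(c) Let $v'$ lie between $0$ and $v$, endpoints included. Then $u_i^{v'}\in\operatorname{int}\U_i$ for $i\in B$. By controllability, any state near $\phi^{v'}$ can be steered in unit time to any state near $e^{v'}\phi^{v'}$, with $(T,q)$ uniformly close to the solution of speed $v'$. The controls $u_i=q_i/T_i$ are then admissible. The dynamics and $D_v$ are invariant under scaling of $T$. By compactness of the range of $v'$, finitely many such steps lead from $\one$ to a multiple of $\phi^v$, and from there to a multiple of $\one$.

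Between these two parts we insert finitely many steps from $\phi^v$ to $e^{v+\delta}\phi^v$ with small $|\delta|$. In this way we arrange that the whole maneuver, of duration $t_*$, leads from $\one$ to $e^{vt_*}\one$. For $t_f\ge t_*$ we also insert an arc of duration $t_f-t_*$ on $\Gamma_v$. The result is a feasible transition for which $\int D_v\dd t$ does not depend on $t_f$.

The system is bilinear and $\U$ is compact and convex, so the feasible trajectories form a compact set of continuous positive functions. Hence a minimizer exists. The bounds follow from the identity in (a) and from \eqref{eq:coercive}.
\end{proof}

For $i\in N$ we have $\dot x_i-vc_i=\sum_j\lambda_{ij}(\phi_j/\phi_i)(e^{\xi_j-\xi_i}-1)$. By \eqref{eq:tp}, the time during which $|\dot x_i-vc_i|>\varepsilon$ is thus bounded independently of $t_f$. This is a velocity turnpike, cf.\ \cite{FFOW21}, of the kind seen numerically in \cite{MPSWF22}. It is consistent with the turnpike towards $\calT$ proved there, where the terminal set does not move with the horizon.

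In the example of \cite{MPSWF22} there are two compartments with $c_1=c_2=1$ and conductance $\lambda$, and $T^1/T^0=20$. The line $\Gamma_v$ is given by $T_1/T_2=1+v/\lambda$. By (a), every transition of duration $t_f$ produces at least the entropy $(\ln20)^2/(\lambda t_f+\ln20)$.

\section{Discussion and conclusion}

The second law bounds the extractable work by an additive convex function of the energies. For networks with a common transfer law that start at equilibrium, we have shown that the exact finite-time bound has the same form, with an additional term $ht_f$. The modified storage function singles out one path, along which all temperatures are monotone. For thermostats, two different transfer laws are enough to make non-monotone controls profitable.

Theorem~\ref{thm:main} does not cover non-equilibrium initial states or a prescribed terminal state. For the latter we have only Theorem~\ref{thm:turnpike}, which requires constant heat capacities. Since Lemma~\ref{lem:key} involves no constant depending on $n$, boundary control of the nonlinear heat equation is a natural next case.

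\appendix

\section{Proof of Lemma~\ref{lem:ex} for entropy flows}\label{app:en}

With $K(\theta)=\diag(k_i(\theta_i))$, the equations \eqref{eq:ham} are
\begin{equation}\label{eq:hamEn}
K(\theta)\dot\theta=(L+\diag w)\theta,\qquad-K(\theta)\dot p=(L+\diag w)p .
\end{equation}
On the rectangle $Q=[\theta^0,\theta^1]\times[p^1,p^0]$ both coordinates have the sign $\varsigma$, and $p^0\theta^0=p^1\theta^1=1$.

\smallskip
\emph{Step 1: existence.} For $\varepsilon>0$, let $w_i^\varepsilon(\zeta)$ be the projection of $(1-\zeta)/\varepsilon$ onto $\U_i$. This function is Lipschitz and nonincreasing, and it vanishes at $\zeta=1$. Put
\[
f_i=\big(\Lambda+w_i^\varepsilon(p_i\theta_i)\big)\theta_i,\qquad
\tilde f_i=\big(\Lambda+w_i^\varepsilon(p_i\theta_i)\big)p_i .
\]
For large $\Lambda=\Lambda(\varepsilon)$, the functions $f_i$ and $-\tilde f_i$ are nondecreasing in $\theta_i$ and nonincreasing in $p_i$ on $Q$. Evaluating at the corners $(\theta^0,p^0)$ and $(\theta^1,p^1)$ gives $f_i\in[\Lambda\theta^0,\Lambda\theta^1]$ and $\tilde f_i\in[\Lambda p^1,\Lambda p^0]$.

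Let $\mathcal K$ be the closed convex set of continuous pairs $(\theta,p)$ on $[0,t_f]$ with $(\theta_i,p_i)\in Q$, $\theta$ nondecreasing and $p$ nonincreasing. Map $(\theta,p)\in\mathcal K$ to the solution $(\hat\theta,\hat p)$ of
\[
\begin{aligned}
K(\theta)\dot{\hat\theta}&=(L-\Lambda)\hat\theta+f(\theta,p),&\hat\theta(0)&=\theta^0\one,\\
-K(\theta)\dot{\hat p}&=(L-\Lambda)\hat p+\tilde f(\theta,p),&\hat p(t_f)&=p^1\one .
\end{aligned}
\]
As in \eqref{eq:apply} and \eqref{eq:inside}, Lemma~\ref{lem:pos} shows that $(\hat\theta,\hat p)\in\mathcal K$. The map is continuous and its image is uniformly Lipschitz. By Schauder's theorem it has a fixed point, which solves \eqref{eq:hamEn} with $w_i=w_i^\varepsilon(p_i\theta_i)$.

By \eqref{eq:hamEn}, these fixed points are Lipschitz uniformly in $\varepsilon$. Along a sequence $\varepsilon\to0$ they converge uniformly, and the controls converge weakly-$*$. The limit is a monotone process. At times where $\zeta_i=p_i\theta_i\ne1$ in the limit, the approximating controls eventually equal the minimizing endpoint of $\U_i$. Where $\zeta_i=1$, every value minimizes. So the limit is a monotone extremal, and $\calH=-h$ a.e.\ along it by Lemma~\ref{lem:key}(b).

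\smallskip
\emph{Step 2: $h>0$.} From \eqref{eq:hamEn} we get
\begin{equation}\label{eq:zeta}
k_i(\theta_i)\dot\zeta_i=p_i(L\theta)_i-\theta_i(Lp)_i .
\end{equation}
For $a\in N$, the functions $(L\theta)_a=k_a\dot\theta_a$ and $(Lp)_a=-k_a\dot p_a$ are nonnegative and Lipschitz. Since $\dot\theta\ge0$ and $\dot p\le0$, there is a constant $C$ with
\begin{equation}\label{eq:gronwall}
\tfrac{\mathrm d}{\mathrm dt}(L\theta)_a\ge-C(L\theta)_a,\qquad
\tfrac{\mathrm d}{\mathrm dt}(Lp)_a\le C(Lp)_a .
\end{equation}

By \eqref{eq:hEn}, $h\ge0$. Suppose $h=0$. For $i\in B$ we then have $\zeta_i(0)=1$, that is, $p_i(0)=p^0$, and so $(Lp)_i(0)\le0$. If this inequality were strict, \eqref{eq:zeta} would give $\zeta_i-1$ the sign of $\theta^0$ for small $t>0$. Then $w_i\theta_i$ would be negative and bounded away from zero. As $L\theta(0)=0$, this contradicts $\dot\theta_i\ge0$.

Hence $Lp(0)$ vanishes on $B$. It is nonnegative on $N$ and its entries sum to zero. So $Lp(0)=0$ and $p(0)=p^0\one$. By \eqref{eq:gronwall}, $p_a\equiv p^0$ for $a\in N$, which contradicts $p_a(t_f)=p^1$.

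\smallskip
\emph{Step 3: strict monotonicity.} Suppose $\theta_i$ is constant on an open interval. We show that $(L\theta)_i$ is constant on a subinterval. If $\zeta_i\not\equiv1$ on the interval, then $w_i$ is constant on a subinterval, and so is $(L\theta)_i=-w_i\theta_i$. If $\zeta_i\equiv1$, then $p_i$ is constant and \eqref{eq:zeta} gives $(L\theta)_i=\theta_i^2(Lp)_i$. The left-hand side is nondecreasing and the right-hand side is nonincreasing, so both are constant.

By monotonicity, $\theta_j$ is then constant on that subinterval for every neighbor $j$ of $i$. Repeating the argument, we find an interval on which the whole vector $\theta$ is constant. There $(L+\diag w)\theta=0$, and therefore
\[
-h=\calH=-\sum_iw_i=\sum_i\frac{(L\theta)_i}{\theta_i}=\sum_{i<j}\lambda_{ij}\frac{(\theta_i-\theta_j)^2}{\theta_i\theta_j}\ge0 .
\]
This contradicts Step 2. Exchanging the roles of $\theta$ and $p$ shows that each $p_i$ is strictly monotone as well.

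Finally, for $a\in N$ the function $(L\theta)_a=k_a\dot\theta_a$ is positive at arbitrarily small times. By \eqref{eq:gronwall} it is positive on $(0,t_f]$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

After exchanging the laws if necessary, there is $T^0$ with $(\Phi_1'/\Phi_2')'(T^0)>0$. For scalar arguments put
\[
G(u;T,p)=(p-1/u)\big(\Phi_1(u)-\Phi_1(T)\big).
\]
At $u=T=1/p$ we have $G_{uu}=2\Phi_1'(u)/u^2>0$. Choose $T^1>T^0$ so close to $T^0$ that $\Phi_1'/\Phi_2'$ is strictly increasing on $[T^0,T^1]$ and $G_{uu}>0$ whenever $u,T,1/p\in[T^0,T^1]$. For such $T$ and $p$, the function $G$ has a unique minimizer $U(T,p)$ on $(0,\infty)$, which lies between $T$ and $1/p$. By the implicit function theorem, $U$ is $C^1$ with $U_p=-\Phi_1'(U)/G_{uu}<0$. Let $\bar u:=U(T^0,1/T^1)\in(T^0,T^1)$.

For $\varepsilon>0$, take the heat capacities $c_1=\varepsilon^{-2}$, $c_2=1$, $c_3=\varepsilon$ and the following walls:
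\[
\begin{array}{l|ccccc}
\text{between}&u_1,T_1&u_1,T_2&T_1,T_2&T_2,T_3&u_2,T_3\\\hline
\text{conductance}&\varepsilon^{-1}&1&1&\varepsilon&\varepsilon^2\\
\text{law}&\Phi_1&\Phi_1&\Phi_2&\Phi_1&\Phi_1
\end{array}
\]
The horizon $t_f$ will be chosen below, independently of $\varepsilon$. By Helly's theorem there is a cheapest nondecreasing control with values in $[T^0,T^1]^2$. Suppose that, along a sequence $\varepsilon\to0$, it is optimal among all controls with values in this square.

In the adjoint equation, a wall of conductance $\lambda$ and law $\Phi_l$ between $i$ and $j$ contributes $\lambda\Phi_l'(T_i)(p_i-p_j)$ to $c_i\dot p_i$. Here $p_j$ stands for $1/u_b$ if the other side is thermostat $b$, and $p(t_f)=\one/T^1$. By the maximum principle, all $T_i$ and $1/p_i$ lie in $[T^0,T^1]$. By Pontryagin's principle, for a.e.\ $t$, the value $u_1$ minimizes $G(\cdot\,;T_1,p_1)+\varepsilon G(\cdot\,;T_2,p_2)$ on $[T^0,T^1]$, and $u_2=U(T_3,p_3)$.

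As $\varepsilon\to0$, we obtain $T_1\to T^0$, $p_1\to1/T^1$ and then $u_1\to\bar u$ in $L^\infty$. The other states and adjoints converge uniformly to the solution of
\[
\begin{aligned}
\dot T_2&=\Phi_1(\bar u)-\Phi_1(T_2)+\Phi_2(T^0)-\Phi_2(T_2),&\dot p_2&=\kappa\,(p_2-\pi),\\
\dot T_3&=\Phi_1(T_2)-\Phi_1(T_3),&\dot p_3&=\Phi_1'(T_3)(p_3-p_2),
\end{aligned}
\]
with the same boundary conditions, where
\[
\kappa=\Phi_1'(T_2)+\Phi_2'(T_2),\qquad
\pi=\frac1\kappa\Big(\frac{\Phi_1'(T_2)}{\bar u}+\frac{\Phi_2'(T_2)}{T^1}\Big).
\]
For this limit solution $U(T_3,p_3)$ is nondecreasing, being a limit of nondecreasing functions.

The limit temperatures do not depend on $t_f$. They stay in $[T^0,\bar u]$, and $T_2$ is strictly increasing on $[0,\infty)$. Since $1/\bar u>1/T^1$ and $\Phi_1'/\Phi_2'$ is strictly increasing, $\pi$ is strictly increasing too. As $t_f\to\infty$, the function $p_2$ converges boundedly and pointwise to
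\[
p_2^\infty(t)=\int_t^\infty\kappa(\rho)\,e^{-\int_t^\rho\kappa}\,\pi(\rho)\dd\rho>\pi(t).
\]
By its differential equation, $p_2^\infty$ is strictly increasing. In the same way, $p_3(0)$ converges to a weighted average of $p_2^\infty$ over $(0,\infty)$, which exceeds $p_2^\infty(0)$.

Fix $t_f$ so large that $p_3(0)>p_2(0)$ in the limit system. Then $\dot p_3(0)>0$, while $\dot T_3(0)=0$. So $U(T_3,p_3)$ has a negative derivative at $t=0$, a contradiction. Hence, for this $t_f$ and all small $\varepsilon$, some control with values in the square is strictly cheaper than the cheapest nondecreasing one. \qed

\end{document}
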